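# REACHING STATIONARY POINTS WITH EAVES' ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eaves' algorithm seeks a stationary point of an affine function $f$ on a polyhedron in $R^n$ by relaxing added constraints around a start $x^0$. We ask which points it can be made to find by the choice of those constraints. A regular stationary point $x^*$ with $f(x^0)\cdot(x^*-x^0)<0$ can be found if and only if its index is $+1$. In that case a suitably shaped simplex leads to it in at most $2n$ pivots, and this bound is sharp. If the start may also be chosen, the inequality is not needed and $n+2$ constraints suffice. The constraints are built from $x^*$, so these are existence results.

## 1. INTRODUCTION

Let $\mathcal X=\{x: Ax\le a\}$ be a polyhedron in $R^n$ and let $f(x)=Cx+c$. A point $x^*$ of $\mathcal X$ is *stationary* if $f(x^*)\cdot(x-x^*)\ge 0$ for all $x$ in $\mathcal X$.

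The algorithm of Eaves [3] takes a start $x^0$ in $\mathcal X$ and added constraints $Bx\le b$ that cut $\mathcal X$ down to $x^0$. With $e=(1,\dots,1)$, it follows a piecewise linear path of stationary points of the sets

$$\mathcal X_\theta=\{x\in\mathcal X: Bx\le b+\theta e\}.$$

Along the path $\theta$ goes from zero to infinity, not necessarily monotonically. We say that the algorithm *ends at* $x^*$ if the path is eventually constant and equal to $x^*$.

In [3] any $(B,b)$ will do. But a problem may have many stationary points, and we ask which of them can be selected by the choice of $(B,b)$.

Call a stationary point $x^*$ *regular* if

- the rows of $A$ tight at $x^*$ are linearly independent,
- $-f(x^*)$ is a combination of them with positive coefficients, and
- $Z^TCZ$ is nonsingular, where the columns of $Z$ are a basis of their null space.

Its *index* is the sign of $\det Z^TCZ$, taken to be $+1$ at a vertex.

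Call $B$ a *simplex matrix* if it has $n+1$ rows and rank $n$, and its rows satisfy a linear relation with positive coefficients. Then $\Delta=\{z:Bz\le e\}$ is a simplex, and $b=Bx^0$ gives $\mathcal X_\theta=\mathcal X\cap(x^0+\theta\Delta)$. For an interior start, $n+1$ is the least number of rows with which the algorithm can run.

**Theorem 1:** Let $x^*$ be a regular stationary point and let $x^0$ in $\mathcal X$ satisfy

$$f(x^0)\cdot(x^*-x^0)<0. \tag{1}$$

Some $(B,b)$ makes the algorithm started at $x^0$ end at $x^*$ if and only if $x^*$ has index $+1$. In that case there is a nonempty open set of simplex matrices $B$ for which, with $b=Bx^0$, it ends at $x^*$ after at most $2n$ pivots. ☒

**Theorem 2:** The algorithm ends at a regular stationary point $x^*$ for some start and some $(B,b)$ if and only if $x^*$ has index $+1$. In that case every neighborhood of $x^*$ contains a nonempty open set of starts from which, with one fixed $B$ and $b=Bx^0$, it ends at $x^*$ after at most $2n$ pivots. One can take $B$ to be a simplex matrix unless $x^*$ is interior and $C$ is symmetric and negative definite. In that case $n+2$ rows suffice. ☒

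The algorithm may have a choice of initial basis. Our pivot counts refer to a suitable choice, while the end point in our constructions is the same for every choice.

Two consequences follow.

**Corollary 1:** Let $x^*$ be a regular solution, with support $J$, of the linear complementarity problem $x\ge0$, $Cx+c\ge0$, $x\cdot(Cx+c)=0$. Suppose $c\cdot x^*<0$, as holds for every nonzero solution when $C$ is strictly copositive. The algorithm started at the origin can be made to end at $x^*$ if and only if $\det C_{JJ}>0$, and then $2n$ pivots suffice. ☒

**Corollary 2:** For a nondegenerate bimatrix game with $n$ pure strategies in all, consider the two complementarity formulations of Section 4. From the origin, the algorithm can be made to end at exactly the equilibria of index $+1$ in one, and exactly those of index $-1$ in the other. In each case $2n$ pivots suffice. ☒

We assume neither symmetry nor monotonicity of $f$, nor boundedness of $\mathcal X$. For a quadratic program, Theorem 2 says that the regular points at which the algorithm can end are exactly those of even Morse index.

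Section 4 shows that $2n$ cannot be lowered, that (1) cannot be deleted from Theorem 1, and that the extra row in Theorem 2 is needed when $n=2$. We do not characterize the reachable points that violate (1). Since $B$ is built from $x^*$, the results do not give a fast way of finding an unknown solution.

The necessity of index $+1$ is classical; see Shapley [13], Eaves and Scarf [4], and Todd [15]. What is new here is sufficiency, which fails for closely related methods:

- The Lemke–Howson method has inaccessible equilibria of index $+1$ [13], and all of its paths can be exponentially long [11].
- The method of van den Elzen and Talman [5] grows a copy of the strategy space around an arbitrary prior. Balthasar [1], the closest earlier work, showed that even with this freedom it cannot generically trace all equilibria of index $+1$.

Von Schemde and von Stengel [12] and Govindan, Laraki and Pahl [7] characterize index $+1$ by enlarging the game until the given equilibrium is unique. In Theorems 1 and 2 the problem stays fixed and only the parameters of the algorithm vary. For later pivoting methods for stationary points see [2, 8, 10].

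## 2. ALGORITHM

In this section we recall the algorithm and give a finite certificate for its path. The certificates are built in Section 3. Two proofs are deferred to the appendices.

We regard $f(x)$ and the rows $A_i$, $B_j$ as linear forms, so that a problem can be restricted to a subspace. A change of coordinates replaces $C$ by $T^TCT$. Hence the determinant of the bilinear form $C$ on a subspace has a well defined sign.

Stationarity on $\mathcal X_\theta$ is expressed by

$$f(x)+\sum_i\lambda_iA_i+\sum_j\mu_jB_j=0,\qquad s=a-Ax,\qquad t=b+\theta e-Bx, \tag{2}$$

together with $s,t,\lambda,\mu,\theta\ge0$ and $s\cdot\lambda=t\cdot\mu=0$. Thus each row has a slack and a multiplier.

For a set $I$ of rows of $A$ and $B$, let $L(I)$ be the set of solutions of the equations (2) with zero slacks in $I$ and zero multipliers outside $I$. The other slacks and multipliers, together with $\theta$, are the *free variables* of $I$.

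We use the following facts from [3, Section 2]. The algorithm chooses a set $\beta$ of $n$ independent rows, tight at $x^0$, of which $-f(x^0)$ is a nonnegative combination. It removes degeneracy by an infinitesimal perturbation of $c$ and an infinitesimal increase of the right sides outside $\beta$.

It then follows a path of edges, each the feasible part of a perturbed line $L(I)$. We call $I$ the *working set* of the edge. The first working set is $\beta$, each pivot adds or removes one row, and no working set recurs. After the start $\theta$ is positive, and on the last edge it tends to infinity. Setting the perturbation to zero gives the path of Section 1.

**Lemma 1:** On an edge whose working set consists of independent rows, the rate of change of $\theta$ has the sign of the determinant of $C$ on their null space. If the algorithm ends at a regular stationary point, that point has index $+1$. ☒

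This is the classical orientation theorem, and a proof is included in Appendix 1.

For the rest of this section and in Section 3 we take $b=Bx^0$. Let $I$ and $I'$ differ in one row. A *corner joining* them is a point $p$ such that $L(I)\cap L(I')=\{p\}$ and every variable free for both sets is positive at $p$.

A corner solves a square nonsingular linear system and satisfies strict inequalities. Therefore *corners persist*, and move continuously, under small changes of the coefficients.

A *route* from $x^0\in\mathcal X$ to a regular stationary point $x^*$ is a sequence of sets $I_0,\dots,I_N$ with three properties.

1. $I_0$ consists of $n$ independent rows tight at $x^0$, and $-f(x^0)$ is a combination of them with positive coefficients. We call these coefficients the *starting multipliers*.
2. $I_{i-1}$ and $I_i$ are joined by a corner $p_i$, and consecutive corners are distinct.
3. $I_N$ is the set of rows of $A$ tight at $x^*$.

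The definition does not require $\Delta=\{z:Bz\le e\}$ to be bounded. Let $p_0$ be the point of $L(I_0)$ with $\theta=0$.

**Lemma 2:** Let a route have $N\ge1$ corners.

(a) All free variables of $I_0$ are positive strictly between $p_0$ and $p_1$.

(b) If $\Delta$ is bounded, the algorithm ends at $x^*$ for every choice of $\beta$. For $\beta=I_0$ it makes exactly $N$ pivots.

**Proof:** Each $L(I_i)$ is defined by one equation fewer than there are unknowns, and one more equation cuts it to a point. So it is a line. At a corner on this line exactly one free variable vanishes, and that variable vanishes nowhere else on the line. Since $p_0$ is feasible, (a) follows.

If $\Delta$ is bounded, then $\mathcal X_\theta$ shrinks to $x^0$ as $\theta\to0$. So for small $\theta>0$ and all $x\in\mathcal X_\theta$, the form $-f(x)$ is a positive combination of the rows of $I_0$. The point at which those rows are tight is feasible by (a), and it is the only minimizer of the form $f(x)$ over $\mathcal X_\theta$. Hence it is the only stationary point. By (a), no other row is tight there and the multipliers are unique and positive. The algorithm must therefore first reach such a level $\theta$ with working set $I_0$ and with $\theta$ increasing.

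It is then blocked at $p_1$ by a single variable, so the perturbation plays no part, and it pivots to $I_1$. For $0<i<N$, the free variable of $I_i$ that vanishes at $p_i$ is positive at $p_{i+1}$. So the algorithm moves from $p_i$ to $p_{i+1}$ and pivots to $I_{i+1}$. On $L(I_N)$ we have $x=x^*$, and only $\theta$ and $t$ vary. They increase together, so nothing blocks. ☒

If $I_0$ consists of rows of $B$, then $x=x^0+\theta v$ on $L(I_0)$, where $B_jv=1$ for $j\in I_0$. Part (a) then gives

$$B_jv<1\qquad\text{for } j\notin I_0. \tag{3}$$

## 3. SELECTING $B$

The plan is to use a long thin simplex. Its tip carries the path from $x^0$ to a point near $x^*$. Its cross section is shaped so that the path then winds in to $x^*$. The cross section comes from the following lemma, proved in Appendix 2.

**Lemma 3:** Let $\mathcal X=R^k$ with $k\ge1$, and let $f(x)=Cx$ with $\det C>0$. There are a start $y$, a matrix $B$, and a route from $y$ to $0$ with at most $2k$ corners. The matrix has $k+1$ rows if $C$ is symmetric and negative definite, and $k$ rows otherwise. ☒

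We name the rows of the first set $B_1,\dots,B_k$ and the remaining row $B_*$. When a row $B_*$ is called for and there is none, we use a zero row, whose slack is $\theta$. For $k=0$ we use the route with no corners and $B_*=0$.

Two operations on routes will be needed.

*Shrinking.* In Lemma 3, multiplying $y$ and all variables by $\delta>0$ gives another route with the same rows.

*Closing.* If the first set of a route is $\{B_1,\dots,B_k\}$, we may add the row $B_0=-\gamma(B_1+\dots+B_k)$. For small $\gamma>0$ its slack is positive at every corner, because $\theta$ is. So the route is unchanged.

Now let $x^*$ be regular of index $+1$, and let (1) hold. We construct a route from $x^0$ to $x^*$ with a simplex matrix and at most $2n$ corners.

**Step One: coordinates.** Let $r$ rows of $A$ be tight at $x^*$, and put $k=n-r$. All our corners will have $x$ as near to $x^*$ as we please. The other rows of $A$ are then slack at every corner, so we may delete them.

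Choose coordinates $x=(w,s)\in R^k\times R^r$ in which $x^*=0$ and row $A_i$ reads $-s_i\le0$. Write $f=(f_w,f_s)$ and $x^0=(w^0,s^0)$. Regularity and index $+1$ say that

$$f_w(w,0)=\bar Cw,\qquad \det\bar C>0,\qquad f_s(0)=\lambda^*>0 .$$

☒

**Step Two: the thin simplex.** Let $W$ be a hyperplane through $0$ in a space of dimension $d$ that contains $x^0$, with $x^0\notin W$. Suppose the problem restricted to $W$ has a route from $y$ to $0$ with rows $B_1,\dots,B_{d-1},B_*$ and first set $\{B_1,\dots,B_{d-1}\}$. Add the closing row $B_0$. In what follows $j$ runs over $0,\dots,d-1$.

Up to a factor, the rows $B_j$ satisfy just one linear relation, and its coefficients are positive. This gives two facts.

(P) For any form $g$ on $W$ and any number $m$, the system $\sum\mu_jB_j=g$, $\sum\mu_j=m$ has a unique solution. It is positive when $m$ is large, uniformly for bounded $g$.

(Q) If the numbers $B_jz$ are all equal, then they are zero and $z=0$.

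Put $u=y-x^0$, and write each point as $x=x^0+\tau u+z$ with $z\in W$. For $\varepsilon>0$ define $d+1$ rows by

$$\hat B_j(x-x^0)=B_jz+\varepsilon^3\tau,\qquad \hat B_*(x-x^0)=B_*z-\varepsilon^2\tau .$$

With these rows, the equations (2) include

$$\Big(f(x)+\sum\lambda_iA_i\Big)\Big|_W+\sum\mu_jB_j+\mu_*B_*=0, \tag{4}$$

$$\Big(f(x)+\sum\lambda_iA_i\Big)\cdot u+\varepsilon^3\sum\mu_j-\varepsilon^2\mu_*=0, \tag{5}$$

$$t_j=\theta-\varepsilon^3\tau-B_jz,\qquad t_*=\theta+\varepsilon^2\tau-B_*z . \tag{6}$$

By (P), the rows $\hat B_j$ form a basis. Applying (P) with $g=-B_*$ and $m=1/\varepsilon$ shows that $-\hat B_*$ is a positive combination of them for small $\varepsilon$. So $\hat B$ is a simplex matrix.

Suppose $f(x^0)\cdot u$ is negative and bounded away from zero as $\varepsilon\to0$. Apply (P) with $g=-f(x^0)|_W$ and $m=-f(x^0)\cdot u/\varepsilon^3$. It shows that for small $\varepsilon$ the set

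$$S=\{\hat B_0,\dots,\hat B_{d-1}\}$$

has positive starting multipliers. ☒

**Step Three: the case $s^0\ne0$.** Number the rows so that $s^0_r>0$. Take $d=n$ and $W=\{s_r=0\}$.

We first build a route on $W$. Take the route of Lemma 3 for $\bar C$, shrunk so that $f_s>0$ at its start $\bar y$ and at its corners. Regard its rows as functions of $w$ alone. For small $\sigma>0$ let

$$y=(\bar y,\ \sigma,2\sigma,\dots,(r-1)\sigma,\ 0),$$

and add the rows $B_{k+i}(x-y)=i\sigma-s_i$ for $1\le i<r$. The stationarity equation in the coordinate $s_i$ is then

$$\lambda_i+\mu_{k+i}=f_{s_i}(x).$$

Begin with the set $\{B_1,\dots,B_{n-1}\}$. For $i=1,\dots,r-1$ in turn, add $A_i$ and then remove $B_{k+i}$. At both of these changes $A_i$ and $B_{k+i}$ are tight. This forces

$$\theta=i\sigma,\qquad w=\bar y+\theta v,\qquad s_h=\max(h-i,0)\,\sigma\quad(h<r),$$

with $v$ as in (3). The multipliers are then determined, and the required signs hold:

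- For each $h<r$, one of $\lambda_h,\mu_{k+h}$ is zero and the other is $f_{s_h}(x)>0$.
- As $\sigma\to0$, the multipliers $\mu_1,\dots,\mu_k$ tend to the starting multipliers of the shrunk route, which are positive.
- The slack of $B_{k+h}$ is $(i-h)\sigma>0$ for $h<i$, and the slack of $B_*$ is positive by (3).

So these are $2(r-1)$ distinct corners. The first two observations also show that the starting multipliers at $y$ are positive.

Continue with the corners of the shrunk route, with $A_1,\dots,A_{r-1}$ added to each set. There $s=0$ and $\lambda_i=f_{s_i}(x)>0$. The slack $\theta-i\sigma$ of $B_{k+i}$ is positive for small $\sigma$. We now have a route on $W$ from $y$ to $0$ with at most $2(n-1)$ corners.

With enough shrinking and small $\sigma$, the start $y$ and all corners have $x$ near $0$. Then

$$f(x^0)\cdot u<0,\qquad f(y)\cdot u<0,\qquad \Big(f(x)+\sum_{i<r}\lambda_iA_i\Big)\cdot u<0\ \text{ at every corner}. \tag{7}$$

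The first inequality follows from (1). The second quantity tends to $-\lambda^*\cdot s^0<0$. For the third, note that $A_iu\le s_i^0$ and $0\le\lambda_i\le f_{s_i}(x)$. So the quantity is at most $f(x)\cdot u+\sum_{i<r}f_{s_i}(x)s_i^0$, which tends to $-\lambda_r^*s_r^0<0$.

Fix this route and apply Step Two with $\varepsilon$ small. The row $A_r$ vanishes on $W$ and satisfies $A_ru=s_r^0>0$. It is tight exactly when $\tau=1$. We claim that the following sets form a route: first $S$, then $S\cup\{A_r\}$, and then the sets of the route on $W$, each with $A_r$ added.

At the first two changes, $A_r$ and all rows of $S$ are tight. By (6) and (Q), this forces $x=y$ and $\theta=\varepsilon^3$. There $t_*>0$, and $s_i>0$ for $i<r$.

- At the first change $\lambda_r=0$. The $\mu_j$ are unique and positive by (P) and the second inequality of (7).
- At the second change $\mu_0=0$. By (4), $\mu_1,\dots,\mu_{n-1}$ are the starting multipliers of the route on $W$. Then (5) and (7) give $\lambda_r>0$.

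At the later changes $\tau=1$ and $z=x-y$. Put $\theta=\varepsilon^3+\theta'$. Then (4) and (6) are the equations of the problem on $W$ with parameter $\theta'$, except that $t_*$ is increased by $\varepsilon^2+\varepsilon^3$. So the corners of the route on $W$ persist. Equation (5) determines $\lambda_r$, which is positive by the third inequality of (7).

The first two corners differ in $\lambda_r$, and the later ones have $\theta>\varepsilon^3$. So consecutive corners are distinct, and we have a route with at most $2n$ corners. ☒

**Step Four: the case $s^0=0$.** We first work on the face $s=0$, so that $d=k$, $f(x)=\bar Cx$, and $A$ has no rows.

Put $\bar u=-x^0$. By (1), $\bar u^T\bar C\bar u>0$. Let $W=\{z:\bar u^T\bar Cz=0\}$. In a basis made of $\bar u$ and a basis of $W$, the form $\bar C$ is block triangular. So its determinant on $W$ is positive, and Lemma 3 gives a route on $W$ from some $\bar y$ to $0$. Shrink it by $\varepsilon$ and apply Step Two, with $y=\varepsilon\bar y$ and $u=\bar u+\varepsilon\bar y$.

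With $\omega\in W$, substitute

$$x=\varepsilon(\rho\bar u+\omega),\qquad \theta=\varepsilon^3+\varepsilon\theta',\qquad \mu=\varepsilon\mu',\qquad t=\varepsilon t'.$$

Then $\tau=1+\varepsilon\rho$ and $z=\varepsilon(\omega-\tau\bar y)$. Equations (4)–(6) become

$$\bar C(\rho\bar u+\omega)\big|_W+\sum\mu'_jB_j+\mu'_*B_*=0,$$

$$u^T\bar C(\rho\bar u+\omega)+\varepsilon^3\sum\mu'_j-\varepsilon^2\mu'_*=0,$$

$$t'_j=\theta'-\varepsilon^3\rho-B_j(\omega-\tau\bar y),\qquad t'_*=\theta'+\varepsilon^2+\varepsilon\tau-B_*(\omega-\tau\bar y).$$

The coefficients are polynomials in $\varepsilon$. At $\varepsilon=0$ the second equation says $\rho=0$, and the others are the equations of the unshrunk route on $W$. So the corners of that route persist for small $\varepsilon>0$.

It remains to join $S$ to $S\setminus\{\hat B_0\}$, the first set of that route. The equations for this change are $t'_j=0$ for all $j$ and $\mu'_0=\mu'_*=0$. By (Q), at $\varepsilon=0$ they have a unique solution: $\rho=\theta'=0$, $\omega=\bar y$, and $\mu'_1,\dots,\mu'_{k-1}$ equal to the starting multipliers.

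So for small $\varepsilon>0$ the solution is unique, these multipliers are positive, and $\tau$ is near $1$. By (6) and (Q) it has $z=0$, $\theta=\varepsilon^3\tau>0$ and $t_*>0$. Thus it is a corner. It differs from the next corner, if there is one, because its $\theta'$ tends to zero. We obtain a route on the face with at most $2k-1$ corners, all with $x=O(\varepsilon)$.

Fix $\varepsilon$ so small that $f_s>0$ at these corners, and return to $R^n$. Add $H(s_1+\dots+s_r)$ to each of the $k+1$ rows of $\hat B$, where $H>0$. Append the $r$ rows $-s_1,\dots,-s_r$. The resulting $n+1$ rows have rank $n$ and satisfy a positive relation, so they form a simplex matrix.

Add $A_1,\dots,A_r$ to every set of the route. This forces $s=0$, so the equations in $w$ are unchanged and the appended rows have slack $\theta$. The new multipliers are

$$\lambda_i=f_{s_i}(x)+H\Big(\sum\mu_j+\mu_*\Big).$$

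They are positive at the corners. At the start $\sum\mu_j>0$, so they are positive there too for large $H$. This is the required route. ☒

**Proof of Theorem 1:** Necessity is Lemma 1. Sufficiency follows from the four steps and Lemma 2. Corners, starting multipliers, and the property of being a simplex matrix all persist under small changes of $B$. This gives the open set. ☒

**Proof of Theorem 2:** Necessity is again Lemma 1. For sufficiency use the coordinates of Step One.

If $r\ge1$, the point $x^0=(0,\delta e)$ is interior and satisfies (1) for small $\delta>0$, so Step Three applies.

If $r=0$, shrink the route of Lemma 3 until its start and corners lie in the interior of $\mathcal X$ and in the given neighborhood. Then add the closing row. This gives $n+2$ rows with bounded $\Delta$ if $C$ is symmetric and negative definite, and a simplex matrix otherwise.

In both cases the start is interior and $I_0$ consists of rows of $B$. So the route persists when the start is moved slightly, and Lemma 2 applies. ☒

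## 4. EXAMPLES

**A route to a maximum.** Let $\mathcal X=R^2$ and $f(x)=-x$. The origin has index $+1$, although it is the maximizer in the problem of minimizing $-\frac12|x|^2$. Take the start $(2,1)$ and the rows

$$B_1=(42,14),\qquad B_2=(0,7),\qquad B_*=(-2,3).$$

The set $\{1,2\}$ has starting multipliers $(1/21,1/21)$. The corners are as follows.

| sets joined | $x$ | $\theta$ | $(\mu_1,\mu_2,\mu_*)$ | $(t_1,t_2,t_*)$ |
|---|---|---|---|---|
| $\{1,2\},\{2\}$ | $(0,13)$ | 84 | $(0,13/7,0)$ | $(0,0,44)$ |
| $\{2\},\{2,*\}$ | $(0,2)$ | 7 | $(0,2/7,0)$ | $(77,0,0)$ |
| $\{2,*\},\{*\}$ | $(-2,3)$ | 14 | $(0,0,1)$ | $(154,0,0)$ |
| $\{*\},\emptyset$ | $(0,0)$ | 1 | $(0,0,0)$ | $(99,8,0)$ |

Each is the unique solution of its equations. In the first three, the two tight rows confine $x$ to a line through $(2,1)$, and stationarity confines it to a different line through $0$. In the last, $x=0$ and $t_*=0$ determines $\theta$. With a closing row, we get a quadrilateral that leads the algorithm to the maximizer.

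**No triangle does this.** Suppose that for the same problem a run with three rows ends at $0$. The rows are nonzero, tight at the start, and satisfy a positive relation. Hence for $\theta>0$ they are never all tight. The working sets therefore alternate between pairs and single rows until $\emptyset$ is reached.

Eliminating $x$ from the perturbed system gives $t=g+\theta e-BB^T\mu$ for a constant vector $g$. Consider an edge $\{i\}$ entered from $\{i,j\}$. By Lemma 1, $\dot\theta=|B_i|^2\dot\mu_i<0$. The slack $t_j$ increases from zero, so

$$\dot t_j=(|B_i|^2-B_i\cdot B_j)\,\dot\mu_i>0.$$

Thus $B_i\cdot B_j>0$. At most one pair has this property, since any two pairs share a row, and that row is orthogonal to a positive combination of all three.

The working sets are therefore just $\{i,j\},\{i\},\emptyset$. At the start, $t_i=\theta=0$ gives $g_i=|B_i|^2\mu_i+(B_i\cdot B_j)\mu_j\ge0$. At the last pivot, $t_i=0$ and $\mu=0$ give $g_i=-\theta<0$. This is a contradiction.

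So the extra row in Theorem 2 is needed for $n=2$. We do not settle whether it is needed for larger $n$.

**The bound $2n$.** Let $x^0$ be interior and let $x^*$ be a regular vertex. For instance, take $\mathcal X=R^n_+$, $f(x)=e$, $x^0=e$ and $x^*=0$, so that (1) holds. For every $(B,b)$, a run that ends at $x^*$ begins with $n$ rows of $B$ and finishes with $n$ rows of $A$. It therefore makes at least $2n$ pivots.

**Condition (1).** Since $x^0\in\mathcal X_\theta$, every point of the path satisfies $f(x)\cdot(x-x^0)\le0$. Let $\mathcal X=[-1,1]$, $f(x)=-x$ and $x^0=\frac12$. The path cannot enter the interval $(0,\frac12)$. So it cannot reach $-1$, a regular stationary point of index $+1$.

**Complementarity.** For $\mathcal X=R^n_+$ and $x^0=0$, condition (1) reads $c\cdot x^*<0$. At a solution, $c\cdot x^*=-x^{*T}Cx^*$, and the index is the sign of $\det C_{JJ}$. Thus Theorem 1 gives Corollary 1.

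From the origin the algorithm can run with a single positive row $d$, and it then follows Lemke's path [9] with covering vector $d$. The additional rows make a difference. Let $n=3$, $C=2ee^T-I$ and $c=-e$, a form of the coordination game (compare [1, 7]). The solution $e/5$ has index $+1$, so an open set of simplices leads to it. But if $d_1$ is the unique least entry of $d$, then on the first edge $\lambda_j=x_1+\mu(d_j-d_1)>0$ for $j=2,3$, and the run ends at $(1,0,0)$. By symmetry, no open set of covering vectors leads to $e/5$.

**Games.** Let $U$ and $V$ be the positive cost matrices of a nondegenerate bimatrix game. Let $E$ denote square blocks of ones, and consider the complementarity problem with

$$C=\begin{pmatrix}KE&U\\ V^T&KE\end{pmatrix},\qquad c=-e.$$

The two formulations are $K=0$ and $K$ larger than every entry of $U$ and $V$.

Let $(p,q)$ be an equilibrium with expected costs $\alpha_1,\alpha_2$. By nondegeneracy, the supports have a common size $m$, unused strategies are strictly worse, and the submatrices $\bar U,\bar V$ on the supports are nonsingular. The index of the equilibrium is the sign of $(-1)^{m+1}\det\bar U\det\bar V$; see [13, 14]. (Passing from positive payoffs to positive costs multiplies the two determinants by factors of the same sign.)

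In either formulation the equilibrium corresponds to the strictly complementary solution

$$x^*=\frac{\big((K-\alpha_1)p,\ (K-\alpha_2)q\big)}{K^2-\alpha_1\alpha_2},$$

and $c\cdot x^*<0$. We have $e^T\bar U^{-1}e=1/\alpha_1$ and $e^T\bar V^{-1}e=1/\alpha_2$. The determinant formula for a rank two update therefore gives

$$\det C_{JJ}=(-1)^m\det\bar U\,\det\bar V\,\Big(1-\frac{K^2}{\alpha_1\alpha_2}\Big).$$

So $x^*$ is regular. Its index equals that of the equilibrium for large $K$, and is the opposite for $K=0$. Corollary 2 now follows from Corollary 1.

## APPENDIX 1: ORIENTATION

We prove Lemma 1 by the argument of [4].

Let $G$ be the matrix of all rows of $A$ and $B$, and let $\bar e=(0,e)$. Let $\nu$ be the vector of multipliers minus slacks, so that the multipliers are $\nu^+$ and the slacks are $\nu^-$. The map

$$F(x,\nu,\theta)=\big(Cx+G^T\nu^+,\ -Gx-\nu^-+\theta\bar e\big)$$

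is constant along the perturbed path. On the orthant belonging to a working set $I$ it is linear. Its matrix $F_I$ has one more column than rows, and has full row rank.

Define $q_I$ by $q_I\cdot h=\det\binom{F_I}{h^T}$ for all $h$. Then $q_I$ spans the kernel of $F_I$, and its $\theta$ component is

$$D(I)=\det\begin{pmatrix}C&G_I^T\\-G_I&0\end{pmatrix}.$$

If the rows of $I$ are independent, take them as some of the coordinates. Expanding the determinant then shows that $D(I)$ has the sign of the determinant of $C$ on their null space. In particular $D(\beta)>0$. Since $\theta$ increases on the first edge, that edge is traversed in the direction $q_\beta$.

Suppose a pivot changes $I$ to $I'$ in row $j$. The matrices $F_I$ and $F_{I'}$ differ only in the column of $\nu_j$, so $q_I$ and $q_{I'}$ have the same $\nu_j$ component. The path crosses $\nu_j=0$, so $\dot\nu_j$ has the same nonzero sign on both edges. By induction, every edge is traversed in the direction of its $q_I$. This proves the first assertion.

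Now suppose the algorithm ends at a regular $x^*$. Far along the last edge all rows of $B$ are slack, and the rows tight at $x^*$ have positive multipliers. So those tight rows are the last working set. Since $\theta$ increases there, the index is $+1$. ☒

## APPENDIX 2: ROUTES WITHOUT CONSTRAINTS

We prove Lemma 3 by splitting off blocks of dimension one or two and running them on different scales. Separating scales along nested principal blocks is an old device; see Fisher and Fuller [6]. The additional point here is that one row can serve several blocks.

There are three basic blocks.

**(i) Dimension one, $C>0$.** Take $y=-1$ and $B_1=1$. There is one corner, at $x=0$ and $\theta=1$.

**(ii) Dimension two, $C$ not symmetric, and $x^TCx\le0$ for all $x$.** The matrix $C^{-1}$ has the same properties. Diagonalizing its symmetric part and rescaling one coordinate, we may assume

$$C^{-1}=\begin{pmatrix}-\alpha_1&-1\\1&-\alpha_2\end{pmatrix},\qquad \alpha_1,\alpha_2\ge0 .$$

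Put

$$h=\frac1{1+\alpha_2},\qquad y=(\alpha_1+h,\,-h),\qquad v=\big(1,\ 1+\alpha_2(1+\alpha_1)\big),$$

and let $B_jx=x_j/v_j$ for $j=1,2$. On $L(\{1,2\})$ we have $x=y+\theta v$ and

$$-Cx=\big(1-\theta,\ h+(1+\alpha_1)\theta\big).$$

So the starting multipliers are positive, and $\theta=1$ gives a corner joining $\{1,2\}$ to $\{2\}$. A second corner joins $\{2\}$ to $\emptyset$. It has $x=0$, $\theta=h/v_2>0$ and $t_1=\theta+\alpha_1+h>0$.

**(iii) Dimension two, $C$ symmetric and negative definite.** In suitable coordinates $C=-I$. The table in Section 4 gives a route with three rows and four corners.

**Splitting.** We argue by induction on $k$. Choose a subspace $V_1$ as follows.

- If $x^TCx>0$ for some $x$, take the line through $x$.
- Otherwise, if $C$ is not symmetric, take a plane on which it is not symmetric. The determinant there is that of the symmetric part plus a nonzero square, so it is positive.
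- Otherwise $C$ is symmetric and negative definite, and $k$ is even. Take any plane.

Then $V_1$ is a basic block, and it is of type (iii) only in the last case. If $V_1=R^k$ we are done.

If not, let $V_2=\{x: z^TCx=0\text{ for all }z\in V_1\}$. This is a complement of $V_1$, and in adapted coordinates

$$f(x_1,x_2)=(C_{11}x_1,\ C_{21}x_1+C_{22}x_2),\qquad \det C_{22}>0 .$$

Take the basic route for $C_{11}$, with start $y^1$ and rows $B^1_j$. By induction take a route for $C_{22}$, with start $y^2$, first set $P$, rows $B^2_j$ for $j\in P$, and extra row $B^2_*$ (possibly zero). Let $v$ solve $B_j^2v=1$ for $j\in P$. By (3), $\kappa=1-B^2_*v$ is positive.

For small $\varepsilon>0$ take the start $y=(\varepsilon^2y^1,y^2)$ and the rows

$$(\varepsilon\kappa B^1_1,\ B^2_*),\qquad (\varepsilon B^1_j,\ 0)\ \ (j\ne1),\qquad (0,\ B^2_j)\ \ (j\in P).$$

The first of these is shared: it acts as row $1$ of the first route and as row $*$ of the second. The number of rows is $\dim V_2$ plus the number of rows of $B^1$, as the lemma requires.

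Our sets are those of the first route, each with $P$ added, followed by those of the second route. The two lists meet in the set $P$.

**First part.** While the rows of $P$ are tight, $x_2=y^2+\theta v$. For the rows of the first route substitute

$$x_1=\varepsilon^2\xi,\qquad\theta=\varepsilon^3\theta',\qquad \mu_1=\varepsilon\mu_1'/\kappa,\qquad \mu_j=\varepsilon\mu'_j\ \ (j\ne1).$$

The first block of the stationarity equation becomes $C_{11}\xi+\sum\mu'_jB_j^1=0$. Put $t'_j=\theta'-B^1_j(\xi-y^1)$. The shared row has slack $\kappa\varepsilon^3t'_1$, and the others have slack $\varepsilon^3t'_j$. So in the primed variables we have exactly the equations of the first route.

The second block of the stationarity equation is

$$\varepsilon^2C_{21}\xi+C_{22}(y^2+\varepsilon^3\theta'v)+\frac{\varepsilon\mu'_1}{\kappa}B^2_*+\sum_{j\in P}\mu_jB_j^2=0 .$$

It determines the multipliers of $P$. At the start and at each corner of the first route, they tend as $\varepsilon\to0$ to the starting multipliers of the second route. So they are positive for small $\varepsilon$. The rows of the first set are independent, since they form a block triangular matrix. This verifies the start and the corners of the first part.

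**Second part.** Here we keep the original variables. At $\varepsilon=0$ the first block of the stationarity equation forces $x_1=0$, and the unshared rows of the first route have slack $\theta$. The remaining equations are those of the second route. So its corners persist for small $\varepsilon>0$.

At these corners $\theta$ is bounded away from zero, while in the first part $\theta=O(\varepsilon^3)$. Hence consecutive corners are distinct. There are at most $2\dim V_1+2\dim V_2=2k$ of them. ☒
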